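\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Admission Control with Only Local\\Knowledge of the Capacity Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a new link must look to find the bandwidth available to it in a single-hop wireless network with an arbitrary conflict graph, when the existing flows have load at most $\rho<1$. If the link ignores everything beyond $r$ hops, the worst-case error in its available fraction of time is zero for $\rho\le 1/2$, and exactly $(\sqrt{\rho}-\sqrt{1-\rho})^2\rho^{r-1}$ for $\rho>1/2$. The same method gives a priority ratio that protects the existing flows in the admission controller of Jaramillo and Ying. For simultaneous requests in networks of given exponential growth rate, we locate the load at which a fixed ratio stops being sufficient. This threshold is sharp when the requested rate is $1/b$ and the load is $a/b$, for integers $3\le a<b$.
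\end{abstract}

\section{Introduction}

Before a wireless network accepts a flow with a bandwidth requirement, it must find out how much the new link can transmit without harming the flows already in service. Jaramillo and Ying \cite{JY} proposed to let the scheduler discover this quantity. The new link joins with a low priority, and the rate that it obtains is used as the estimate.

Their controller does not need a description of the capacity region, but every link in the network takes part in the estimate, and the error bound grows with the number of links. It is natural to ask whether distant links matter at all. They can: the neighbors of the new link make room by transmitting together, which restricts the schedules of their own neighbors, and so on. In this paper we determine exactly how fast this effect fades when interference is described by a conflict graph and the existing flows have load at most $\rho<1$.

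Our contributions are the following:
\begin{enumerate}
\item We bound the available bandwidth from below in terms of the value computed from the links within $r$ hops. The bound does not depend on the size, degrees, or geometry of the network. For every $r$ it is attained, on a dense set of loads and local values.

\item We deduce the exact worst-case error. One hop is enough up to load $1/2$. Above that load no fixed number of hops always yields the right decision, and the error is $(\sqrt{\rho}-\sqrt{1-\rho})^2\rho^{r-1}$. No estimate that uses the same information and never overestimates has a smaller worst-case error.

\item We give a priority ratio under which the controller of \cite{JY} protects the existing flows. For one request, any ratio above $\rho/(1-\rho)$ works, and on graphs of bounded degree a local simulation of the controller reaches any given accuracy with parameters independent of the network size.

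\item For simultaneous requests in networks with growth rate $g$, we show that a bounded, logarithmic, or polynomial ratio suffices, according to whether the load is below, at, or above an explicit threshold. These orders are necessary when the requested rate is $1/b$ and the load is $a/b$, for integers $3\le a<b$.
\end{enumerate}

\section{Related Work}

Estimating the available bandwidth from the neighborhood of a link is common practice; see for instance \cite{YK}. The closest analytical work is by Ganesan, who bounds the factor lost by local feasibility tests in terms of graph invariants such as the induced star number \cite{G1}, and studies tests with a larger radius under primary interference \cite{G2}. Those tests certify a whole demand vector. We study one additional link, given a bound on the load of the others. This is why our error vanishes with the radius on every conflict graph.

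Scheduling at a common rate is fractional coloring. The extension of fractional precolorings of distant vertices is studied in \cite{KKKLV,HKKSV}. There the colors of some vertices are prescribed, and the number of extra colors is of order $1/r$ at distance $r$. We borrow from that work the idea of changing one coloring into another layer by layer. Our extremal networks are variants of the extension product of Albertson and West \cite{AW}, which is also used in \cite{KKKLV,HKKSV}. Related layered computations give the fractional chromatic numbers of Mycielski graphs and cones \cite{LPU,Tardif}. Cutting a graph at a shifted distance layer goes back to Baker \cite{Baker}, and decompositions of graphs of polynomial growth are used for scheduling in \cite{JS}.

Decay of sensitivity with distance is proved in \cite{RT} for network flows with smooth, strongly convex costs. Our problem is a linear program over independent sets, to which those results do not apply.

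The controller in \cite{JY} combines max-weight scheduling \cite{TE} with utility-based flow control \cite{NML}. Its priority ratio is an exact penalty parameter in the sense of \cite{Bertsekas}. The condition on this ratio in \cite[Theorem 1]{JY} is not sufficient on general conflict graphs, as an example in Section \ref{parameters} shows, and we do not use it.

\section{System Model}

We use the model of \cite{JY}, with pairwise interference. The links are the vertices of a finite \emph{conflict graph}, and $D$ is their number. A \emph{schedule} is an independent set of this graph. Distances $\dist(l,l')$ and hops refer to the conflict graph, and links in different components are at infinite distance.

Time is slotted. A scheduled link $l$ transmits one packet successfully with probability $\bar c_l>0$, independently of the past. Channels are \emph{perfect} if all $\bar c_l=1$. The links are divided into a set $\mathcal L$ of \emph{existing} links and a set $\mathcal R$ of \emph{requesting} links. Each asks for rate $\bar x>0$, so link $l$ needs to be scheduled a fraction $\lambda_l=\bar x/\bar c_l$ of the time.

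A \emph{policy} is a random schedule $S$, and $P(l\in S)$ is the \emph{airtime} that it gives to $l$. The capacity region $\mathcal C$ consists of the vectors $\mathbf x\ge 0$ with $x_l\le \bar c_lP(l\in S)$ for all $l$, for some policy. By deleting links from $S$ at random, we can always turn these inequalities into equalities.

\begin{definition}
\label{load}
The network has \emph{load at most $\rho$} if there is a policy $T\subseteq\mathcal L$ such that
\begin{equation*}
P(l\in T)=\mu_l:=\lambda_l/\rho \quad\text{for all } l\in\mathcal L.
\end{equation*}
That is, a fraction $\rho$ of the time is enough to serve the existing links.
$\hfill\diamond$
\end{definition}

Throughout, the load is at most $\rho$, and $\lambda$ is a number such that
\begin{equation}
\label{standing}
0\le\lambda<\rho<1,\qquad \lambda\le 1-\rho,\qquad \lambda\le\min_{l\in\mathcal L}\lambda_l .
\end{equation}
The rate of decay in our results is
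\begin{equation*}
\tau=\frac{\rho-\lambda}{1-\lambda}\le\rho .
\end{equation*}
The choice $\lambda=0$, $\tau=\rho$ is always allowed. A positive $\lambda$ improves the bounds.

\section{Optimization Framework}

Suppose that there is a single requesting link $v$. Its \emph{available airtime} is
\begin{equation}
\label{lp}
h=\max_S P(v\in S),
\end{equation}
where $S$ ranges over the policies with $P(l\in S)\ge\lambda_l$ for all $l\in\mathcal L$. The rate that the controller of \cite{JY} seeks is $\hat x=\min\{\bar x,\bar c_vh\}$, and the request is feasible if and only if $h\ge\lambda_v$.

\begin{definition}
For an integer $r\ge1$, the \emph{$r$-hop view} of $v$ is the network induced by the links at distance at most $r$ from $v$, with their rates and channel parameters. We write $h_r$ for the value of \eqref{lp} in this network.
$\hfill\diamond$
\end{definition}

Deleting links only removes constraints, and $v$ can use the time that the existing links do not need. Hence
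\begin{equation}
\label{trivial}
1-\rho\le h\le h_r .
\end{equation}

To compare $h$ and $h_r$, we will join a schedule that is good near $v$ to one that is good far from $v$.

\begin{lemma}
\label{splice}
Let $A$ and $B$ be schedules, $o$ a link, and $i\ge0$ an integer. Let $[A,B]_i$ consist of the links of $A$ at distance less than $i$ from $o$, the links of $A\cap B$ at distance $i$, and the links of $B$ at distance more than $i$. Then $[A,B]_i$ is a schedule.
$\hfill\diamond$
\end{lemma}

The proof is in Appendix \ref{app_splice}. We call $o$ the \emph{center}. Only the links at distance $i$ are penalized by this operation, so we will choose $i$ at random and let the spare capacity of each layer pay for its share of the penalty.

\section{The Local Admission Control Problem}

In Section \ref{bound} we bound $h_r-h$, and in Section \ref{extremal} we construct networks that attain the bound. In Section \ref{worst} we deduce the worst-case error of local admission control.

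\subsection{Error of the Local Estimate}
\label{bound}

For $1-\rho\le z\le1$, define
\begin{equation*}
\varphi(z)=
\begin{cases}
\dfrac{(\rho-z)(\rho+z-1)}{1-z} & \text{if } z<\rho,\\[2mm]
0 & \text{if } z\ge\rho .
\end{cases}
\end{equation*}

\begin{theorem}
\label{main}
In every network with load at most $\rho$ and one requesting link, for every $\lambda$ satisfying \eqref{standing} and every $r\ge1$,
\begin{equation}
\label{main_bound}
h\ge h_r-\tau^{r-1}\varphi(h_r).
\end{equation}
$\hfill\diamond$
\end{theorem}

\begin{IEEEproof}
Write $z=h_r$ and $y=1-z$. Let $S$ be an optimal policy for the $r$-hop view, and let $\sigma$ be the indicator of $v\in S$. Let $T$ be the policy of Definition \ref{load}, independent of all other random choices.

Suppose first that $z\ge\rho$. When $\sigma=0$, use $S$. When $\sigma=1$, use $v$ together with the links of $T$ that are not adjacent to $v$. The neighbors of $v$ keep the airtime that they have under $S$, and every other existing link gets at least $z\mu_l\ge\lambda_l$. Thus $h=z$.

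Now let $z<\rho$. By \eqref{trivial}, both $y$ and $z$ are positive and $y\le\rho$. We will use the policy $U=[S,T]_I$ with center $v$, where $I\in\{0,\dots,r,\infty\}$ is random and $[S,T]_\infty=S$. The law of $I$ given $S$ depends only on $\sigma$, and we specify it through
\begin{equation*}
F_\sigma(d)=P(I\le d\mid\sigma),\qquad 0\le d\le r .
\end{equation*}
Put $\mu=\lambda/\rho$ and
\begin{equation*}
w_d=\tau^{r+1-d}\ \ (2\le d\le r+1),\qquad w_1=\frac{\rho-z}{y}\,w_2 .
\end{equation*}
The initial values are
\begin{align*}
F_0(0)&=w_1, & F_0(1)&=w_1,\\
F_1(0)&=\frac{\rho-y}{z}\,w_1, & F_1(1)&=w_2 ,
\end{align*}
and the remaining values are defined by
\begin{equation}
\label{recursion}
(1-\mu)F_\sigma(d)+\mu F_\sigma(d-1)=w_d,\qquad 2\le d\le r .
\end{equation}
Note that \eqref{recursion} also holds for $d=1$ when $\sigma=0$.

We claim that each $F_\sigma$ is nonnegative and nondecreasing, and that for $1\le d\le r+1$,
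\begin{gather}
F_\sigma(d-1)\le w_d, \label{inv1}\\
yF_0(d-1)+zF_1(d-1)=\rho w_d . \label{inv2}
\end{gather}
For the initial values, this follows from $0\le\rho-y\le z$ and $0\le\rho-z\le y$. Assume the claim up to some $d$ with $2\le d\le r$. Then \eqref{recursion} and \eqref{inv1} give $F_\sigma(d)\ge F_\sigma(d-1)$. The assumption $\lambda\le1-\rho$ implies $\tau\le1-\mu$, so
\begin{equation*}
F_\sigma(d)\le\frac{w_d}{1-\mu}\le\frac{w_d}{\tau}=w_{d+1}.
\end{equation*}
Averaging \eqref{recursion} over $\sigma$ and using \eqref{inv2}, we get
\begin{equation*}
yF_0(d)+zF_1(d)=\frac{1-\mu\rho}{1-\mu}\,w_d=\frac{\rho w_d}{\tau}=\rho w_{d+1}.
\end{equation*}
This proves the claim. Since $w_{r+1}=1$, the law of $I$ is well defined, and \eqref{inv2} says that $P(I<d)=\rho w_d$.

We now check that $U$ serves the existing links. A link $l$ at distance more than $r$ gets airtime $P(I\le r)\mu_l=\rho\mu_l=\lambda_l$.

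Let $l$ be at distance $d$, with $1\le d\le r$. Given $\sigma$ and the event $l\in S$, the probability that $l\in U$ and $I\ge d$ is
\begin{equation*}
1-F_\sigma(d)+\mu_l\left[F_\sigma(d)-F_\sigma(d-1)\right]\ge1-w_d .
\end{equation*}
Here we used $\mu_l\ge\mu$ and \eqref{recursion}. For $d=1$ only $\sigma=0$ occurs, because $l$ is adjacent to $v$. Adding the contribution of the event $I<d$,
\begin{equation*}
P(l\in U)\ge(1-w_d)\lambda_l+\rho w_d\mu_l=\lambda_l .
\end{equation*}

Finally, $v\in U$ exactly when $\sigma=1$ and $I\ge1$. Therefore
\begin{equation*}
h\ge z-zF_1(0)=z-\tau^{r-1}\frac{(\rho-z)(\rho-y)}{y},
\end{equation*}
which is \eqref{main_bound}.
\end{IEEEproof}

Under the policy $U$, the links beyond $r$ hops follow $T$ for a fraction $\rho$ of the time and are silent otherwise, just as they could before the request. Only the links in the view have to be rescheduled.

\subsection{Networks that Attain the Bound}
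\label{extremal}

Fix integers $2\le a<b$, and write $[a]=\{1,\dots,a\}$.

\begin{definition}
In a \emph{grid network}, each link is placed at a vertex of a tree, called its \emph{site}. It has a label $(i,j)$, with row $i\in[a]\cup\{*\}$ and column $j\in[b]\cup\{*\}$. Links at the same site have different labels. Two links conflict if their sites are equal or adjacent and they share neither a row nor a column, where $*$ never counts as shared. A site is \emph{full} if it carries every label in $[a]\times[b]$.
$\hfill\diamond$
\end{definition}

The existing links will be those with a row in $[a]$. They have perfect channels, and $\bar x=1/b$. The \emph{row policy} schedules all links of a uniformly chosen row in $[a]$, and shows that the load is at most $a/b$. We may therefore take
\begin{equation}
\label{grid_parameters}
\lambda=\frac1b,\qquad\rho=\frac ab,\qquad\tau=\frac{a-1}{b-1}.
\end{equation}
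The \emph{column policy} schedules a uniformly chosen column in $[b]$, and gives airtime exactly $1/b$ to every link in these columns.

Given a schedule, let $Y_t$ be the number of its links at site $t$ with labels in $[a]\times[b]$. Let $\beta_t=1$ if the schedule contains at $t$ two links that share a row, or a link $(i,*)$ with $i\in[a]$. Otherwise let $\beta_t=0$.

\begin{lemma}
\label{grid}
Every schedule of a grid network has the following properties.
\begin{enumerate}
\item If $\beta_t=1$, all scheduled links at $t$ and at adjacent sites share one row. If two scheduled links at $t$ share a column, all scheduled links at $t$ and at adjacent sites lie in that column.
\item If $t$ is full and $t'$ is adjacent to $t$, then
\begin{equation}
\label{grid_ineq}
Y_t\le a+(b-1)\beta_t-(a-1)\beta_{t'} .
\end{equation}
\end{enumerate}
$\hfill\diamond$
\end{lemma}

The proof is in Appendix \ref{app_grid}. By \eqref{grid_ineq}, a full site whose links are all served must use rows at least $\tau$ times as often as any adjacent site. This is how a distant link makes itself felt.

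\begin{theorem}
\label{tight}
Let $\lambda$ and $\rho$ be as in \eqref{grid_parameters}, and let $z$ be a multiple of $1/b$ with $1-\rho<z<\rho$. For every $r\ge1$ there is a network with load at most $\rho$, maximum degree at most $3ab$, and $\lambda_l=\lambda$ for all $l\in\mathcal L$, in which
\begin{equation*}
h_r=z\qquad\text{and}\qquad h=z-\tau^{r-1}\varphi(z).
\end{equation*}
$\hfill\diamond$
\end{theorem}

\begin{IEEEproof}
Let $y=1-z$ and $k=by$, so that $k$ is a positive integer smaller than $a$. Take a path with sites $0,\dots,r+1$. Site $0$ carries $v$, with label $(*,*)$. Site $1$ carries the labels $[a]\times[k]$. Sites $2,\dots,r$ carry the labels $[a]\times[b]$. Site $r+1$ carries the labels $(i,*)$ for $i\in[a]$.

The $r$-hop view contains no link of site $r+1$. Use the column policy on it, and add $v$ whenever the column exceeds $k$. This gives $h_r\ge z$. The links $(1,1),\dots,(k,k)$ of site $1$ form a clique with $v$, so $h_r=z$.

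Now take an optimal policy for the whole network, and let $p_t=E[\beta_t]$. The $a$ links of site $r+1$ form a clique, so $p_{r+1}\ge a/b=\rho$. For $2\le t\le r$ we have $E[Y_t]\ge a$, and \eqref{grid_ineq} gives $p_t\ge\tau p_{t+1}$. Hence
\begin{equation}
\label{p2}
p_2\ge\rho\tau^{r-1}.
\end{equation}

Let $\kappa$ indicate that two scheduled links of site $1$ share a column. By Lemma \ref{grid}, $\kappa+\beta_2\le1$. We claim that
\begin{equation}
\label{kappa}
E[\kappa]\le y-\tau^{r-1}(\rho-z).
\end{equation}
For $r=1$ the right side is $1-\rho$, and the claim follows from \eqref{p2}. For $r\ge2$, count the scheduled links of site $2$ in the columns above $k$. There are none if $\kappa=1$, at most $b-k$ if $\beta_2=1$, and at most $a$ otherwise. Their expected number is at least $a(b-k)/b=az$. Thus
\begin{equation*}
az\le a\left(1-E[\kappa]-p_2\right)+(b-k)p_2 .
\end{equation*}
Since $(b-k)/a=z/\rho$, this reads $E[\kappa]\le y-p_2(\rho-z)/\rho$, and \eqref{p2} gives \eqref{kappa}.

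Next count the scheduled links of site $1$. There are none if $v$ is scheduled, at most $a$ if $\kappa=1$, and at most $k$ otherwise. Their expected number is at least $ay$, so
\begin{equation*}
ay\le aE[\kappa]+k\left(1-E[\kappa]-h\right).
\end{equation*}
Using $k/a=y/\rho$ and then \eqref{kappa}, we obtain
\begin{equation*}
h\le1-\rho+\frac{\rho-y}{y}E[\kappa]\le z-\tau^{r-1}\varphi(z).
\end{equation*}
Theorem \ref{main} gives the reverse inequality.
\end{IEEEproof}

\subsection{The Worst-Case Error}
\label{worst}

Define
\begin{equation*}
e(\rho,r)=
\begin{cases}
0 & \text{if } \rho\le1/2,\\
\left(\sqrt\rho-\sqrt{1-\rho}\right)^2\rho^{r-1} & \text{if } \rho>1/2 .
\end{cases}
\end{equation*}

\begin{corollary}
\label{exact}
Fix $0<\rho<1$ and $r\ge1$, and consider all networks with load at most $\rho$ and one requesting link, with any $\bar x$ and any channel parameters.
\begin{enumerate}
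\item The supremum of $h_r-h$ is $e(\rho,r)$.
\item Among the estimates that depend only on $\rho$ and the $r$-hop view and never exceed $h$, the smallest worst-case error is $e(\rho,r)$. It is achieved by $h_r-\rho^{r-1}\varphi(h_r)$.
\item The $r$-hop view always determines whether the request is feasible if and only if $\rho\le1/2$.
\end{enumerate}
$\hfill\diamond$
\end{corollary}

\begin{IEEEproof}
If $\rho\le1/2$, then $h_r\ge\rho$ by \eqref{trivial}, so $h=h_r$ by Theorem \ref{main}. Let $\rho>1/2$. For $z<\rho$ and $y=1-z$,
\begin{equation*}
\varphi(z)=1-y-\frac{\rho(1-\rho)}{y}\le1-2\sqrt{\rho(1-\rho)},
\end{equation*}
with equality at $y=\sqrt{\rho(1-\rho)}\in(1-\rho,\rho)$. Theorem \ref{main} with $\lambda=0$ now gives the upper bounds in the first two statements.

For the lower bounds, apply Theorem \ref{tight} with $a=\lfloor\rho b\rfloor$, letting $b\to\infty$ and $z\to1-\sqrt{\rho(1-\rho)}$. These networks have load at most $\rho$, and $h_r-h\to e(\rho,r)$. Each has the same $r$-hop view as the network that consists of this view alone, whose available airtime is $z$. An estimate that is at most $h$ on the first network therefore errs by at least $z-h$ on the second. If we set $\bar c_v=1/(bz)$, the request is infeasible in the first network and feasible in the second.
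\end{IEEEproof}

For example, a one-hop view overestimates the available airtime by at most $0.021$ at load $0.6$, by at most $0.2$ at load $0.8$, and by at most $0.4$ at load $0.9$, whatever the topology.

\section{Estimating the Bandwidth with a Scheduler}

We now return to the controller of \cite{JY}, and allow any number of requesting links.

\subsection{Scheduler and Resource Allocator}

Let $u_l=u$ for existing links and $u_l=u_n$ for requesting links, where $u,u_n>0$, and fix $\epsilon>0$. The queues $q_l$ start empty. In slot $t$, the controller uses a schedule $S(t)$ that maximizes $\sum_{l\in S}\bar c_lq_l(t)$. Link $l$ admits one packet with probability $x_l(t)$, where $x_l(t)=\bar x$ if $q_l(t)<u_l/\epsilon$, and $x_l(t)=0$ otherwise. The queues evolve as
\begin{equation*}
q_l(t+1)=\left[q_l(t)+a_l(t)-d_l(t)\right]^+,
\end{equation*}
where $a_l(t)$ indicates an admitted packet and $d_l(t)$ a successful scheduled transmission. This is the algorithm of \cite{JY} with Bernoulli arrivals and utilities $u_l\min\{x_l,\bar x\}$. Its static counterpart is
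\begin{equation}
\label{static}
\max_{\mathbf x\in\mathcal X}\sum_l u_lx_l,\qquad
\mathcal X=\{\mathbf x\in\mathcal C: x_l\le\bar x\ \text{for all } l\}.
\end{equation}
We write $\tilde{\mathbf x}$ for any limit point of the mean rates $\frac1t\sum_{s<t}E[\mathbf x(s)]$ as $t\to\infty$.

\begin{lemma}
\label{drift}
We have $\tilde{\mathbf x}\in\mathcal X$, and $\sum_lu_l\tilde x_l$ is within $D\epsilon/2$ of the optimal value of \eqref{static}.
$\hfill\diamond$
\end{lemma}

This is the standard drift bound \cite{NML}, \cite[Lemma 2]{JY}. A proof is included in Appendix \ref{app_drift}.

\subsection{Choice of the Utility Parameters}
\label{parameters}

Let $M$ be the largest value of $\sum_{v\in\mathcal R}x_v$ over the vectors in $\mathcal X$ that give $\bar x$ to every existing link. For one request, $M=\hat x$. With the convention $\tau^\infty=0$, define
\begin{equation*}
\Gamma=\frac{\rho}{1-\rho}\,\max_{l\in\mathcal L}\sum_{v\in\mathcal R}\tau^{\dist(l,v)-1}.
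\end{equation*}

\begin{theorem}
\label{ratio}
Suppose that the load is at most $\rho$, that \eqref{standing} holds, and that $u>\Gamma u_n$. Then every solution of \eqref{static} gives rate $\bar x$ to every existing link, and
\begin{equation}
\label{loss}
\sum_{l\in\mathcal L}(\bar x-\tilde x_l)\le\frac{D\epsilon}{2(u-\Gamma u_n)} .
\end{equation}
If also $u\ge2\Gamma u_n$, then
\begin{equation}
\label{accuracy}
\Big|\sum_{v\in\mathcal R}\tilde x_v-M\Big|\le\frac{D\epsilon}{2u_n}.
\end{equation}
$\hfill\diamond$
\end{theorem}

\begin{IEEEproof}
Suppose that $\mathbf x$ solves \eqref{static} and that $x_o<\bar x$ for some $o\in\mathcal L$. Take a policy $S$ with $P(l\in S)=\pi_l:=x_l/\bar c_l$ for all $l$. Let $U=[T,S]_I$ with center $o$, where $S$, $T$, and $I$ are independent and $P(I>d)=\tau^d$ for $d\ge0$.

An existing link $l$ at finite distance $d\ge1$ from $o$ has
\begin{align*}
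P(l\in U)&=\tau^d\mu_l+(\tau^{d-1}-\tau^d)\mu_l\pi_l+(1-\tau^{d-1})\pi_l\\
&=\pi_l+\tau^{d-1}\left[\tau\mu_l(1-\pi_l)-\pi_l(1-\mu_l)\right].
\end{align*}
The bracket decreases in $\pi_l$, and $\pi_l\le\lambda_l$. At $\pi_l=\lambda_l$ it equals $\mu_l[\tau(1-\lambda_l)-(\rho-\lambda_l)]$, which is nonnegative because $\lambda_l\ge\lambda$. Links at infinite distance are unaffected. Hence no existing link loses airtime.

Under $U$, link $o$ is served at rate $\bar x/\rho$, and a requesting link $v$ loses rate at most $\bar x\tau^{\dist(o,v)-1}$. Use $U$ with a small probability $\eta>0$ and $S$ otherwise, and truncate all rates at $\bar x$. For small $\eta$ the rate of $o$ is not truncated, so the objective increases by at least
\begin{equation*}
\eta\bar x\Big(u\,\frac{1-\rho}{\rho}-u_n\sum_{v\in\mathcal R}\tau^{\dist(o,v)-1}\Big)>0 .
\end{equation*}
This contradiction proves the first statement.

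Let $\delta=\sum_{l\in\mathcal L}(\bar x-\tilde x_l)\ge0$ and $X=\sum_{v\in\mathcal R}\tilde x_v$. The first statement applies to \eqref{static} with any ratio $\Gamma'>\Gamma$ in place of $u/u_n$. Since $\tilde{\mathbf x}\in\mathcal X$, it gives $X-\Gamma'\delta\le M$, and hence $X\le M+\Gamma\delta$. Lemma \ref{drift} gives
\begin{equation*}
u\delta+u_n(M-X)\le D\epsilon/2 .
\end{equation*}
Together these imply \eqref{loss} and $M-X\le D\epsilon/(2u_n)$. If $u\ge2\Gamma u_n$, then \eqref{loss} also gives $X-M\le\Gamma\delta\le D\epsilon/(2u_n)$.
\end{IEEEproof}

For one request, any ratio $u/u_n>\rho/(1-\rho)$ is therefore sufficient. This constant cannot be lowered. Take two conflicting links and a small $\bar x$, with $\bar c_l=\bar x/\rho$ for the existing link and $\bar c_v$ just below $\bar x/(1-\rho)$. Moving airtime from $l$ to $v$ is profitable whenever $u/u_n<\bar c_v/\bar c_l$.

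The dependence on the load remains with perfect channels. Let the conflict graph be a cycle of length $2k+1$ that contains $v$, together with a hub adjacent to the whole cycle. Let $\bar x=\rho/3$, with $\rho$ so close to $1$ that $k(1-\rho)<\bar x$. The existing links are $3$-colorable, so the load is at most $\rho$. A schedule contains either the hub or at most $k$ links of the cycle, which gives $\hat x\le k(1-\rho)$. On the other hand, the whole cycle can be served in a fraction $(2k+1)\bar x/k$ of the time. The hub then loses rate $(\bar x-k(1-\rho))/k$, and $v$ gains at least $k$ times as much. So the existing links are not protected when $u/u_n<k$, although \cite[Theorem 1]{JY} asks here only for $u/u_n>1$.

The bound \eqref{accuracy} still involves the size of the network. To remove it, the links of the $r$-hop view can simulate the controller among themselves, with counters in place of packets.

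\begin{corollary}
Suppose that there is one requesting link $v$, that the load is at most $\rho<1$, and that the maximum degree is at most $\Delta$. If the controller is simulated on the $r$-hop view with $u=2\rho u_n/(1-\rho)$, then
\begin{equation*}
|\tilde x_v-\hat x|\le\bar c_v\,e(\rho,r)+\frac{(\Delta+1)^r\epsilon}{2u_n},
\end{equation*}
where $\hat x$ refers to the whole network.
$\hfill\diamond$
\end{corollary}

\begin{IEEEproof}
The view has at most $(\Delta+1)^r$ links and load at most $\rho$. In it, $\Gamma\le\rho/(1-\rho)$ and $M=\min\{\bar x,\bar c_vh_r\}$. Apply \eqref{accuracy} and Corollary \ref{exact}.
\end{IEEEproof}

\subsection{Simultaneous Requests}

In a large network, many links may ask for admission at once. The influence of each decays with distance, but their number grows with distance. We say that a network has \emph{growth $(C,g)$} if, for all $r\ge0$, at most $Cg^r$ links lie within $r$ hops of any link. For $g>1$, put
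\begin{equation*}
\psi(D)=
\begin{cases}
1 & \text{if } g\tau<1,\\
\log D & \text{if } g\tau=1,\\
D^{\log_g(g\tau)} & \text{if } g\tau>1 .
\end{cases}
\end{equation*}
The critical case $g\tau=1$ corresponds to the load
\begin{equation*}
\rho=\lambda+(1-\lambda)/g .
\end{equation*}

\begin{theorem}
\label{many}
Fix $g>1$, and fix $\rho$ and $\lambda$ as in \eqref{standing}.
\begin{enumerate}
\item For each $C$, the networks with growth $(C,g)$ and load at most $\rho$ that satisfy \eqref{standing} have $\Gamma=O(\psi(D))$.
\item Suppose that $\lambda=1/b$ and $\rho=a/b$ for integers $3\le a<b$, and that $g\tau\ge1$. There are constants $C,\gamma>0$ and arbitrarily large networks with growth $(C,g)$, load at most $\rho$, perfect channels, and $\bar x=\lambda$, in which an existing link $o$ has
\begin{equation*}
\tilde x_o\le\frac{D\epsilon}{2u}\qquad\text{whenever}\qquad\frac{u}{u_n}\le\gamma\psi(D).
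\end{equation*}
\end{enumerate}
$\hfill\diamond$
\end{theorem}

\begin{IEEEproof}
For the first statement, let $R=\lceil\log_gD\rceil$. Each sum in the definition of $\Gamma$ is at most
\begin{equation*}
\sum_{d=1}^RCg^d\tau^{d-1}+D\tau^R=O(\psi(D)).
\end{equation*}

For the second, let $B=\lceil g\rceil$, and let $N_j$ be the least power of $B$ that is at least $g^j$. Then $N_0=1$, $g^j\le N_j<Bg^j$, and $N_{j+1}/N_j\in\{1,B\}$. Take a rooted tree of arbitrary depth $R$ in which each site at depth $j<R$ has $N_{j+1}/N_j$ children. Each site carries existing links labeled $[a]\times[b]$, and requesting links labeled $(*,1),\dots,(*,b)$. Add one more site as the parent of the root, carrying only the existing link $o$, labeled $(1,*)$.

A site of the original tree has at most $Bg^j$ descendants $j$ levels below it. Summing over its ancestors, at most $Bg^r g^2/(g-1)^2$ sites of this tree lie within distance $r$ of it. The network thus has growth $(C,g)$, with $C$ independent of $R$. Also $D=\Theta(g^R)$, so
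\begin{equation*}
\Lambda:=\sum_{m=0}^RN_m\tau^{m+1}\ge2\gamma\psi(D)
\end{equation*}
for some $\gamma>0$ independent of $R$.

By Lemma \ref{drift}, there is a policy whose airtimes are $\tilde{\mathbf x}$. Let $p_t=E[\beta_t]$ under this policy. For a full site $t$, let $\delta_t$ and $\delta'_t$ be the sums of $\bar x-\tilde x_l$ over its existing and its requesting links, respectively. These numbers are nonnegative. Let $\delta$ and $\delta'$ be their totals over all full sites.

Since $E[Y_t]=a-\delta_t$, inequality \eqref{grid_ineq} for the parent $t'$ of $t$ gives
\begin{equation*}
p_{t'}\le\frac{\delta_t}{a-1}+\frac{p_t}{\tau}.
\end{equation*}
The $b$ requesting links at $t$ form a clique, and by Lemma \ref{grid} none is scheduled when $\beta_t=1$. Their total airtime is $1-\delta'_t$, so $p_t\le\delta'_t$. At the site of $o$, the value of $p$ is $\tilde x_o$. Along any path $t_0,\dots,t_m$ descending from the root, we conclude that
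\begin{equation*}
\tilde x_o\le\sum_{j=0}^m\frac{\delta_{t_j}}{(a-1)\tau^j}+\frac{\delta'_{t_m}}{\tau^{m+1}} .
\end{equation*}
Choose $t_m$ uniformly at depth $m$, so that each $t_j$ is uniform at depth $j$. Since $N_j\tau^j\ge1$ and $a\ge3$, averaging gives
\begin{equation*}
\tilde x_o\le\frac\delta2+\frac{1}{N_m\tau^{m+1}}\sum_{t\text{ at depth }m}\delta'_t .
\end{equation*}
Multiplying by $N_m\tau^{m+1}/\Lambda$ and summing over $m$, we get $\tilde x_o\le\delta/2+\delta'/\Lambda$. If $u/u_n\le\Lambda/2$, it follows that
\begin{equation}
\label{cost}
2u\tilde x_o\le u\delta+u_n\delta' .
\end{equation}

The column policy gives rate $\bar x$ to every link except $o$. Comparing $\tilde{\mathbf x}$ with it by Lemma \ref{drift},
\begin{equation*}
u(\bar x-\tilde x_o)+u\delta+u_n\delta'\le u\bar x+D\epsilon/2 .
\end{equation*}
Together with \eqref{cost}, this gives $u\tilde x_o\le D\epsilon/2$.
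\end{IEEEproof}

Below the critical load, a single priority ratio protects every network with growth $(C,g)$, however many requests are pending. For the parameters in the second statement, every fixed ratio fails on some such network, and an existing link loses its entire rate as $\epsilon\to0$. This happens although each request is feasible on its own, since $1/b\le1-\rho$.

\section{Conclusions}

We have determined how much a requesting link loses by knowing only $r$ hops of the conflict graph, given that the existing flows have load at most $\rho<1$. It loses nothing up to load $1/2$, and in the worst case $(\sqrt\rho-\sqrt{1-\rho})^2\rho^{r-1}$ in airtime above that load. The same decay governs the priority ratio needed by utility-based admission control, for one request and for many. The load bound is an assumption throughout. We have not addressed how to maintain it with local information over a long sequence of admissions.

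\appendices

\section{Proof of Lemma \ref{splice}}
\label{app_splice}

Two adjacent links are either both at distance at most $i$ from $o$, or both at distance at least $i$. If both belonged to $[A,B]_i$, they would both belong to $A$ in the first case, and to $B$ in the second. This is impossible, since $A$ and $B$ are schedules.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{grid}}
\label{app_grid}

Two links at $t$ that share a row have different columns, so a third link cannot share a column with both. If it is scheduled with them, at $t$ or at an adjacent site, it must therefore lie in their row. The same holds for a link scheduled with $(i,*)$, since the column $*$ is never shared. The statement about columns is symmetric.

For \eqref{grid_ineq}, suppose first that $\beta_t=1$. Then the scheduled links at $t$ lie in one row, so $Y_t\le b$, while the right side is at least $b$. If $\beta_t=0$, each row has at most one scheduled link at $t$, so $Y_t\le a$. If in addition $\beta_{t'}=1$, only one row is available, so $Y_t\le1$.
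\hfill$\blacksquare$

\section{Proof of Lemma \ref{drift}}
\label{app_drift}

Each queue is at most $u_l/\epsilon+1$, and $q_l(t+1)\ge q_l(t)+a_l(t)-d_l(t)$. Hence
\begin{equation*}
\frac1t\sum_{s<t}E[x_l(s)]\le\frac{\bar c_l}{t}\sum_{s<t}P(l\in S(s))+O(1/t).
\end{equation*}
The set of policies is convex and compact, so $\tilde{\mathbf x}\in\mathcal X$.

Let $\mathbf x^*$ solve \eqref{static}, and put $V(t)=\frac12\sum_lq_l(t)^2$. Since $|a_l(t)-d_l(t)|\le1$, the conditional expectation of $V(t+1)-V(t)$ is at most
\begin{align*}
&\frac D2+\sum_lq_l(t)x_l(t)-\sum_{l\in S(t)}\bar c_lq_l(t)\\
&\quad\le\frac D2+\sum_lq_l(t)\left(x_l(t)-x_l^*\right)\\
&\quad\le\frac D2+\frac1\epsilon\sum_lu_l\left(x_l(t)-x_l^*\right).
\end{align*}
The first inequality holds because $S(t)$ has maximum weight and $\mathbf x^*\in\mathcal C$. The second holds because $(q_l(t)-u_l/\epsilon)(x_l(t)-x^*_l)\le0$. Taking expectations, averaging over time, and using $V\ge0$ and $V(0)=0$ gives the result.
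\hfill$\blacksquare$

\end{document}
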